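\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Convexification of Optimization Problems by Complete Riemannian Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which coercive functions, smooth or not, become geodesically convex under some complete Riemannian metric after an increasing rescaling of their values. For locally Lipschitz metrics the answer is a single local inequality, with no nondegeneracy assumption. For $C^2$ functions it says that there is no spurious critical point and that the curvatures of the level sets stay bounded below near the solution set. We also characterize the problems that can be convexified, up to every positive tolerance, by smooth metrics with bounded curvature. Finally, every coercive nondegenerate minimax problem without spurious stationary points is shown to be a convex problem on hyperbolic space.
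\end{abstract}

\section{Introduction}
This paper asks when a change of metric turns the optimization problem
\begin{equation}\label{eq:P}
\min\{f(x)~:~x\in\M\}
\end{equation}
into a convex one. Here $\M\subset\R^n$ is {\it open and connected}, and $f:\M\to\R$ has {\it compact sublevel sets} but may be non-convex and non-smooth. We write $f^*$ for the optimal value and $\Omega^*$ for the solution set. Replacing $f$ by $\varphi\circ f$, with $\varphi$ increasing, changes neither $\Omega^*$ nor the normalized subgradients. So, as in the classical problem of Fenchel \cite{Fenchel}, we allow such rescalings.

That a suitable metric can make a problem convex is one of the main reasons for doing optimization on Riemannian manifolds; see \cite{CFLN,Rapcsak,Udriste}. It motivates, in particular, the work of Ferreira, Louzeiro and Prudente \cite{FLP}, who bounded the iteration-complexity of the Riemannian subgradient method of \cite{FO} on complete manifolds with lower bounded curvature. Once the metric is given, the cost of solving the problem is now well understood. For instance, the rate of \cite{ZS} was recently shown to be optimal among deterministic methods on hyperbolic space \cite{Cris,Wu}.

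Much less is known about which problems admit such a metric. Examples are given in \cite{CFLN,Rapcsak,Udriste}, and topological obstructions in \cite{GS}. For a smooth coercive function whose only critical point is nondegenerate, a metric comes from a global form of the Morse lemma; see \cite{RC,BCR}. Recently Boumal, Criscitiello and Rebjock \cite[Theorem 1.10]{BCR} proved that a smooth function satisfying a global Polyak--\L ojasiewicz inequality on a contractible complete manifold is convex for some complete metric. These sufficient conditions rest on a quadratic normal form, which non-smooth functions and degenerate minimizers do not have. We are not aware of an earlier condition that is both necessary and sufficient.

Our main result, Theorem~\ref{th:main}, gives one. Some rescaling of $f$ is convex for a complete, locally Lipschitz metric if and only if some rescaling $h$ of $f$ satisfies, locally uniformly,
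$$
h(y)\geq h(x)+\ip{s}{y-x}-C\,|s|\,|y-x|^2,\qquad s\in\partial h(x).
$$
For $f$ of class $C^2$, this means that $f$ has no critical point outside $\Omega^*$ and that $\nabla^2f\succeq-C|\nabla f|\,I$ on the tangent spaces of the level sets near $\Omega^*$. In that case the metric is smooth outside $\Omega^*$. Examples show that the metric cannot in general be taken $C^1$ and that the rescaling cannot be omitted. We then turn to the smooth metrics with lower bounded curvature used in \cite{FLP}. Theorem~\ref{th:eps} shows that, up to any positive tolerance, they convexify exactly the weakly convex problems without spurious stationary points. Theorem~\ref{th:hyp} shows that for nondegenerate problems no tolerance is needed and that hyperbolic space always suffices.

It is classical that a conformal change of metric makes one compact hypersurface convex. The difficulty is to treat all level sets at once, with a bound on the gradient of the conformal factor, while they collapse onto $\Omega^*$ at different rates in different directions. We do this by proving that the length of a steepest descent path is stable under arbitrary perturbations of the path. The argument builds on the rectifiability of self-contracted curves \cite{MP,DDDL,DDD}.

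Section~\ref{sec:aux} fixes the notation and proves three preliminary lemmas. Section~\ref{sec:main} contains the three theorems and an application to the subgradient method. Examples are given in Section~\ref{sec:ex}, and Section~\ref{sec:conc} states what remains open.

\section{Notations and basic concepts}\label{sec:aux}
The symbols $\ip{\cdot}{\cdot}$, $|\cdot|$, $\dist$, $\nabla$ and $B[x,r]$ (a closed ball) refer to the Euclidean structure. {\it Throughout, $f:\M\to\R$ is continuous, has compact sublevel sets, and is locally Lipschitz on $\M\setminus\Omega^*$.}

For $x\notin\Omega^*$, the Clarke subdifferential $\partial f(x)$ is the convex hull of the limits of gradients at points tending to $x$. It is nonempty and compact, and $\partial f$ is locally bounded with closed graph. We use the chain rule, the mean value theorem and the multiplier rule of \cite{Clarke}. The last one says the following. Let $h$ be locally Lipschitz, let $x'\neq x$ be a point of $\{h\le c\}$ locally nearest to $x$, and suppose that $0\notin\partial h(x')$. Then $h(x')=c$, and $x-x'$ is a positive multiple of an element of $\partial h(x')$.

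A point $x\notin\Omega^*$ with $0\in\partial f(x)$ is a {\it spurious stationary point}. At the other points of $\M\setminus\Omega^*$ we set
$$
N(x):=\{s/|s|~:~s\in\partial f(x)\}.
$$
A {\it rescaling} of $f$ is a function $\varphi\circ f$, where $\varphi:[f^*,\infty)\to\R$ is continuous and unbounded, and is $C^\infty$ with $\varphi'>0$ on $(f^*,\infty)$. A rescaling satisfies our standing assumptions. It has the same sublevel sets, spurious stationary points and sets $N(x)$ as $f$.

We call $f$ {\it weakly convex} on an open set if each point of that set has a neighborhood $V$ and a constant $\beta$ such that
\begin{equation}\label{eq:wc}
f(y)\ge f(x)+\ip{s}{y-x}-\beta|y-x|^2,\qquad x,y\in V,\quad s\in\partial f(x).
\end{equation}
Maxima of finitely many $C^2$ functions have this property. Outside $\Omega^*$ it is unaffected by rescalings and by smooth changes of variables.

A {\it metric} on $\M$ is a locally Lipschitz field of inner products. A {\it geodesic} is a locally length-minimizing curve of constant speed, and a function is {\it convex} for the metric if it is convex along every geodesic. For smooth metrics these are the usual notions. If the metric is complete, any two points are joined by a minimizing geodesic, by the Hopf--Rinow theorem for length spaces.

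\begin{definition}
A metric {\it convexifies} $f$ if some rescaling of $f$ is convex for it. The function $f$ is {\it convexifiable} if some complete metric convexifies it.
\end{definition}

We need two elementary facts. The first is Finsler's lemma, which follows from compactness. Let $Q_z$ be quadratic forms and $s_z$ vectors, depending continuously on $z$ in a compact set. If each $Q_z$ is positive definite on $s_z^\perp$, then all the forms $Q_z+\Lambda\ip{s_z}{\cdot}^2$ are positive definite for some $\Lambda$.

The second goes back to Federer \cite{Federer}. If $\ip{x-x'}{y'-x'}\le a|x'-y'|^2$ and $\ip{y-y'}{x'-y'}\le b|x'-y'|^2$, then
\begin{equation}\label{eq:fed}
(1-a-b)\,|x'-y'|\le|x-y|.
\end{equation}
Indeed, $|x'-y'|^2=\ip{x-y}{x'-y'}+\ip{x-x'}{y'-x'}+\ip{y-y'}{x'-y'}$.

The next lemma is known; see \cite{LY}. We include its short proof.

\begin{lemma}\label{lem:geo}
Given a metric and a compact set $E\subset\M$, there is $\Gamma$ such that every geodesic $\gamma$ in $E$ has a Lipschitz derivative and satisfies $|\gamma''|\le\Gamma|\gamma'|^2$ almost everywhere.
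\end{lemma}
\begin{proof}
Let $G$ be the matrix of the metric and $L$ its Lipschitz constant near $E$. On short intervals $\gamma$ minimizes $\int\ip{G(\gamma)\gamma'}{\gamma'}$. Comparing with $\gamma\pm\epsilon w$ for a test function $w$, and letting $\epsilon\to0$, we obtain $|\int\ip{G(\gamma)\gamma'}{w'}|\le\frac L2\int|w||\gamma'|^2$. So $G(\gamma)\gamma'$ has a weak derivative bounded by $\frac L2|\gamma'|^2$. Multiplying by the Lipschitz matrix $G(\gamma)^{-1}$ gives the claim.
\end{proof}

Suppose that $f$ is weakly convex on $\M\setminus\Omega^*$, and let $\gamma$ be a geodesic in a compact subset of this set. By \eqref{eq:wc} and Lemma~\ref{lem:geo}, $F=f\circ\gamma$ is locally a convex function minus a quadratic. Hence $F$ has a second-order Taylor expansion almost everywhere, and there
\begin{equation}\label{eq:semi}
F''\ge-\beta'|\gamma'|^2,
\end{equation}
with $\beta'$ independent of $\gamma$. A function of this type is convex on any interval where its second derivative is nonnegative almost everywhere. The following rescaling device is Fenchel's.

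\begin{lemma}\label{lem:resc}
Let $f$ be weakly convex on $\M\setminus\Omega^*$, and fix a metric. Assume that each point outside $\Omega^*$ has a neighborhood $V$ and a constant $\Lambda$ such that $(f\circ\gamma)''\ge-\Lambda\,((f\circ\gamma)')^2$ almost everywhere, for all geodesics $\gamma$ in $V$. Then the metric convexifies $f$.
\end{lemma}
\begin{proof}
The sets $\{a\le f\le b\}$ are compact. So the inequality holds outside $\Omega^*$ with $\Lambda$ replaced by $\Lambda(f\circ\gamma)$, for some smooth positive function $\Lambda$ on $(f^*,\infty)$. Let $\varphi'>0$ solve $\varphi''=\Lambda\varphi'$. It is increasing, so we may set $\varphi(c)=\int_{f^*}^c\varphi'$. For any geodesic $\gamma$, the function $\varphi\circ f\circ\gamma$ is continuous, nonnegative, and convex on each interval where it is positive. Therefore it is convex.
\end{proof}

We end with a version of the mountain pass argument. Let $Y$ be either $\M$ or a closed ball in $\M\setminus\Omega^*$. Call $x\in Y\setminus\Omega^*$ {\it stationary on $Y$} if no $y\in Y$ satisfies $\ip{s}{y-x}<0$ for all $s\in\partial f(x)$. For $Y=\M$ this means that $0\in\partial f(x)$.

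\begin{lemma}\label{lem:mp}
If every point stationary on $Y$ is a local minimizer of $f|_Y$, then every such point is a global minimizer of $f|_Y$.
\end{lemma}
\begin{proof}
Suppose that $a$ is stationary on $Y$ and that $f(b)<f(a)$ for some $b\in Y$. Let $c$ be the infimum of the levels $c'$ for which $a$ and $b$ lie in one component of $Y\cap\{f\le c'\}$. These components are nested, compact and connected. Their intersection $K$ is therefore compact and connected, contains $a$ and $b$, and lies in $\{f\le c\}$.

Let $T=K\cap\{f=c\}$, and let $Z$ be the set of points of $T$ that are stationary on $Y$. Then $Z$ is closed. It is also open in $K$, because the points of $K$ near a point of $Z$ are local minimizers with value $c$. Since $b\notin Z$, the set $Z$ is empty. In particular $a,b\notin T$.

A partition of unity now gives a continuous field $W(x)=\sum_i\theta_i(x)(y_i-x)$, with $y_i\in Y$, $\theta_i\ge0$ and $\sum_i\theta_i\le1$, that vanishes at $a$ and $b$ and satisfies $\ip{s}{W(x)}<0$ for $x\in T$ and $s\in\partial f(x)$. For small $t>0$, the map $x\mapsto x+tW(x)$ sends $K$ onto a compact connected subset of $Y\cap\{f<c\}$ containing $a$ and $b$. This contradicts the definition of $c$.
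\end{proof}

\section{Characterization of the Convexifiable Problems}\label{sec:main}
The characterization is stated in terms of the following property.

\begin{definition}
The function $f$ has {\it dominated non-convexity} if for each compact $E\subset\M$ there are $C,r>0$ such that
\begin{equation}\label{eq:D}
f(y)\ge f(x)+\ip{s}{y-x}-C\,|s|\,|y-x|^2
\end{equation}
for all $x\in E\setminus\Omega^*$, $s\in\partial f(x)$ and $y\in\M\cap B[x,r]$.
\end{definition}

\begin{remark}
Inequalities whose quadratic term grows with $|s|$ appear in the theory of evolution equations \cite{DMT}. What matters here is that the term vanishes with $s$. Near a non-stationary point outside $\Omega^*$, \eqref{eq:D} is equivalent to \eqref{eq:wc}.
\end{remark}

\subsection{A Lipschitz Potential for the Sublevel Sets}
In this section we construct a Lipschitz function that increases at unit rate along every normal to every sublevel set near $\Omega^*$. Functions of $f$, or of $\dist(\cdot,\Omega^*)$, fail to do this already for $f=x_1^2+x_2^4$.

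We begin with a length estimate for polygons. The use of support functions in its proof is due to Manselli and Pucci \cite{MP}; see also \cite{DDDL}. The treatment of slightly obtuse angles follows the analysis of $\lambda$-curves in \cite{DDD}.

\begin{lemma}\label{lem:poly}
For each $m$ there are $\lambda,c\in(0,1/2]$ with the following property. Let $z_0,\dots,z_N\in\R^m$ and write $z_{k+1}-z_k=t_ke_k$, with $t_k>0$ and $|e_k|=1$. If
\begin{equation}\label{eq:cone}
\ip{e_k}{z_l-z_{k+1}}\ge-\lambda\,|z_l-z_{k+1}|,\qquad 0\le k<l\le N,
\end{equation}
then $|z_N-z_0|\ge c\sum_{k<N}t_k$.
\end{lemma}
\begin{proof}
Let $\alpha=(2m+2)^{-1/2}$, let $\mathcal N$ be a finite $\alpha/2$-net of the unit sphere, and set $c=\alpha/(8|\mathcal N|)$ and $\lambda=c\alpha^2$. For $k<l$, condition \eqref{eq:cone} gives
\begin{equation}\label{eq:two}
|z_l-z_k|\ge t_k/2,\qquad\qquad |z_l-z_{k+1}|\le|z_l-z_k|+\lambda t_k.
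\end{equation}
The first inequality holds because $|z_l-z_k|^2\ge(1-\lambda)(t_k^2+|z_l-z_{k+1}|^2)$. The second follows on taking the inner product of $z_l-z_k$ with $z_l-z_{k+1}$.

We argue by induction on $N$, the case $N=1$ being clear. Let $j<k<l$, and put $a=z_k-z_j$ and $b=z_l-z_j$. The induction hypothesis applies to $z_j,\dots,z_k$. Summing the second inequality in \eqref{eq:two}, we obtain
$$
|b-a|\le|b|+\lambda(t_j+\dots+t_{k-1})\le|b|+\alpha^2|a|.
$$
Squaring gives $\ip ab\ge-\alpha^2|a||b|$. Thus, for fixed $j<N$, the unit vectors $(z_l-z_j)/|z_l-z_j|$ with $l>j$ have pairwise inner products at least $-\alpha^2$. By Carath\'eodory's theorem, each point of their convex hull has squared norm at least $\frac1{m+1}-\alpha^2=\alpha^2$. The direction of the point of least norm therefore has inner product at least $\alpha$ with each of these vectors. If $\xi\in\mathcal N$ is within $\alpha/2$ of this direction, then
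$$
\ip{\xi}{z_l-z_j}\ge\tfrac\alpha2|z_l-z_j|\ge\tfrac\alpha4t_j,\qquad l>j.
$$
The numbers $\min_{l\ge j}\ip{\xi}{z_l}$, for $\xi\in\mathcal N$, are nondecreasing in $j$. We have shown that one of them increases by at least $\alpha t_j/4$ from $j$ to $j+1$. With $\ell=\sum_kt_k$, and using \eqref{eq:two} again, it follows that
$$
\tfrac\alpha4\,\ell\le|\mathcal N|\max_l|z_N-z_l|\le|\mathcal N|\,\bigl(|z_N-z_0|+\lambda\ell\bigr).
$$
Hence $|z_N-z_0|\ge(2c-\lambda)\ell\ge c\ell$.
\end{proof}

\begin{lemma}\label{lem:pot}
Assume that $f$ has no spurious stationary points and that, for some $C,\delta_0>0$,
\begin{equation}\label{eq:R}
\ip{\nu}{y-x}\le C|y-x|^2\quad\text{whenever}\quad 0<\dist(x,\Omega^*)\le\delta_0,\ \ \nu\in N(x),\ \ f(y)\le f(x).
\end{equation}
Then there are $\delta\in(0,\delta_0]$ and an $A$-Lipschitz function $u_0:\R^n\to[0,\infty)$, with $A$ depending only on $n$, such that
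$$
u_0(x+t\nu)\ge u_0(x)+t\quad\text{whenever}\quad 0<\dist(x,\Omega^*)\le\delta,\ \ \nu\in N(x),\ \ 0\le t\le\delta.
$$
\end{lemma}
\begin{proof}
We may assume that the closed $\delta_0$-neighborhood of $\Omega^*$ lies in $\M$. Take $\lambda$ and $c$ from Lemma~\ref{lem:poly} with $m=n+1$, and set
$$
\mu=\frac\lambda3,\qquad \ell_0=\frac{\mu}{4C},\qquad \delta=\min\Bigl\{\delta_0,\frac{c\ell_0}{24}\Bigr\},\qquad A=\frac2c\Bigl(2+\frac1\mu\Bigr).
$$
A {\it descent step} goes from $x+t\nu$ to $x$, where $x,\nu,t$ are as in the conclusion and $t>0$. A {\it free step} joins any two distinct points of $\R^n$. A {\it chain} is a sequence $x_0,\dots,x_N$ each of whose steps is designated as one of these two kinds. Let $D$ and $W$ be the total lengths of its descent steps and of its free steps. We claim that every chain satisfies
\begin{equation}\label{eq:chain}
D\le AW+\ell_0.
\end{equation}
Given this, let $u_0(x)$ be the supremum of $D-AW$ over the chains starting at $x$, so that $0\le u_0\le\ell_0$. Adding a free step at the start of a chain shows that $u_0$ is $A$-Lipschitz. Adding a descent step gives the required inequality.

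To prove \eqref{eq:chain}, let $W_k$ be the length of the free steps before $x_k$, and lift the chain to the polygon $z_k=(x_k,W_k/\mu)\in\R^{n+1}$. Suppose first that the length $\ell$ of this polygon is at most $\ell_0$. For a descent step from $x+t\nu$ to $x$, \eqref{eq:R} and \eqref{eq:fed} give
\begin{equation}\label{eq:step}
(1-Ct)\,|x-y|\le|x+t\nu-y|\qquad\text{if } f(y)\le f(x).
\end{equation}
Let $K$ be a nonempty sublevel set. Either $x\in K$, or \eqref{eq:step} applies to every $y\in K$. In both cases the step multiplies the distance to $K$ by at most $(1-Ct)^{-1}$. The product of these factors is at most $(1-C\ell_0)^{-1}\le2$. Hence
\begin{equation}\label{eq:drift}
\dist(x_l,K)\le2\bigl(\dist(x_j,K)+W_l-W_j\bigr),\qquad j\le l.
\end{equation}
By \eqref{eq:step}, the same holds when $K$ is a single point of $\Omega^*$.

We now verify \eqref{eq:cone}. If step $k$ is free, then $e_k=(\mu w,1)/\sqrt{1+\mu^2}$ with $|w|=1$, and \eqref{eq:cone} holds because $W_l\ge W_{k+1}$. If it is a descent step, then $e_k=(-\nu,0)$ with $\nu\in N(x_{k+1})$. Let $y$ be a point of $\{f\le f(x_{k+1})\}$ nearest to $x_l$. Then $|y-x_{k+1}|\le2|x_l-x_{k+1}|$, and $|x_l-y|\le2(W_l-W_{k+1})$ by \eqref{eq:drift}. So \eqref{eq:R} yields
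$$
\ip{\nu}{x_l-x_{k+1}}\le2(W_l-W_{k+1})+4C|x_l-x_{k+1}|^2\le(2\mu+4C\ell_0)\,|z_l-z_{k+1}|=\lambda\,|z_l-z_{k+1}|.
$$

Next, $|x_N-x_0|\le6\delta+2W$. This is clear if all steps are free. Otherwise the first descent step starts at a point $x_j$ within $2\delta$ of some $y\in\Omega^*$. Then $|x_0-y|\le2\delta+W_j$, and $|x_N-y|\le2(2\delta+W-W_j)$ by \eqref{eq:drift}. Lemma~\ref{lem:poly} now gives
$$
c\ell\le|z_N-z_0|\le6\delta+(2+1/\mu)W.
$$
If also $\ell\ge\ell_0/2$, then $6\delta\le c\ell/2$, and so $D\le\ell\le AW$.

Finally, take an arbitrary chain. Subdivide its free steps so that all lifted steps have length at most $\ell_0/2$. Then cut it into pieces of lifted length in $[\ell_0/2,\ell_0]$, followed by at most one shorter piece. Adding the estimates for the pieces proves \eqref{eq:chain}.
\end{proof}

\subsection{Convexification with Lipschitz Metrics}
We first show that a conformal factor convexifies $f$ if it increases fast enough along the normals. Since the factor is only Lipschitz, we compare lengths of curves instead of computing a Hessian.

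\begin{lemma}\label{lem:conf}
Assume that $f$ has no spurious stationary points, and let $u:\M\to\R$ be locally Lipschitz. Suppose that each point outside $\Omega^*$ has an open neighborhood $V$ and constants $C\ge1$ and $\tau>0$ such that \eqref{eq:D} holds for $x,y\in V$ and $s\in\partial f(x)$, and
\begin{equation}\label{eq:inc}
u(x+t\nu)\ge u(x)+11\,Ct,\qquad x\in V,\quad \nu\in N(x),\quad 0\le t\le\tau.
\end{equation}
Then the metric $e^{2u}|dx|^2$ convexifies $f$.
\end{lemma}
\begin{proof}
Shrink $V$ so that its closure is a compact subset of $\M\setminus\Omega^*$, all subgradients on $V$ satisfy $|s|\ge\sigma>0$, and $u$ is $L$-Lipschitz on $V$. Let $\Gamma$ be given by Lemma~\ref{lem:geo}, and put $\eta=\sigma/(4(1+L+\Gamma))$. Let $\gamma$ be a geodesic in $V$ with $|\gamma'(0)|=1$, and suppose that $F=f\circ\gamma$ has a second-order expansion at $0$. We claim that
$$
|F'(0)|\le\eta\quad\Longrightarrow\quad F''(0)\ge0.
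$$
Together with \eqref{eq:semi}, this gives $F''\ge-(\beta'/\eta^2)(F')^2$ almost everywhere, and Lemma~\ref{lem:resc} finishes the proof.

Suppose that $|F'(0)|\le\eta$ and $F''(0)<0$. Put $x_0=\gamma(0)$ and
$$
q(x)=F'(0)\ip{\gamma'(0)}{x-x_0}+\sigma|x-x_0|^2,\qquad h=f-q.
$$
For small $t$ we have $|\gamma(t)-x_0-t\gamma'(0)|\le\Gamma t^2$, and hence $q(\gamma(t))\ge F'(0)t$. So $h\circ\gamma$ has a strict local maximum at $0$. For $c$ slightly below $h(x_0)$, let $(t_-,t_+)$ be the component of $\{h\circ\gamma>c\}$ containing $0$. This interval shrinks to $0$ as $c\uparrow h(x_0)$, so we may assume that $\gamma$ is minimizing on it. Fix a closed ball $B\subset V$ centered at $x_0$ on which $|\nabla q|\le2\eta$, and let $K=B\cap\{h\le c\}$. We show that projecting this arc onto $K$ shortens it, if $c$ is close enough to $h(x_0)$.

Let $x=\gamma(t)$ with $t\in(t_-,t_+)$, let $x'$ be a nearest point of $K$, and let $d=|x-x'|>0$. Since $\gamma(t_\pm)\in K$, the distance $d$ is uniformly small and $x'$ is interior to $B$. By the multiplier rule,
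$$
h(x')=c,\qquad x=x'+d\,\frac{s'}{|s'|},\qquad s'=s-\nabla q(x'),\qquad s\in\partial f(x').
$$
Note that $|s'|\ge|s|/2$. For $y\in K$, \eqref{eq:D} and $h(y)\le h(x')$ give
$$
\ip{s'}{y-x'}\le(C|s|+\sigma)|y-x'|^2\le4C|s'|\,|y-x'|^2.
$$
By \eqref{eq:fed}, the nearest point is therefore unique, and the projected curve is Lipschitz. Its Euclidean speed is at most $|\gamma'|/(1-8Cd)\le e^{9Cd}|\gamma'|$.

On the other hand, the unit vectors $s'/|s'|$ and $s/|s|$ differ by at most $4\eta/\sigma$. Hence \eqref{eq:inc} gives
$$
u(x)\ge u\bigl(x'+d\,s/|s|\bigr)-d\ge u(x')+10\,Cd.
$$
In the metric $e^{2u}|dx|^2$, the speed of the projected curve is thus at most $e^{-Cd}<1$ times that of $\gamma$. The two curves have the same endpoints, which is a contradiction.
\end{proof}

Away from $\Omega^*$, a suitable factor can be built from distances to sublevel sets. That these sets have positive reach is known \cite{Bangert}.

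\begin{lemma}\label{lem:v}
Assume that $f$ is weakly convex on $\M\setminus\Omega^*$ and has no spurious stationary points. Let $\epsilon>0$, and let $b$ be a continuous function on $\{f\ge f^*+\epsilon\}$. Then there is a $C^1$ function $v\ge0$ on $\M$ such that $\ip{\nabla v(x)}{\nu}\ge0$ for all $x\notin\Omega^*$ and $\nu\in N(x)$, and
$$
v(x)\ge b(x),\qquad \ip{\nabla v(x)}{\nu}\ge b(x)\qquad\text{if } f(x)\ge f^*+\epsilon,\ \ \nu\in N(x).
$$
\end{lemma}
\begin{proof}
Fix $x_0\notin\Omega^*$, put $c_0=f(x_0)$, and choose $c_1$ with $\max\{f^*,c_0-1\}<c_1<c_0$. On the compact set $\{c_1\le f\le c_0+1\}$ all subgradients satisfy $|s|\ge\sigma>0$, and \eqref{eq:wc} holds with a single $\beta$ for $|y-x|$ uniformly small.

Let $r>0$ be small, let $c\in[c_1,c_0]$, and put $d_c=\dist(\cdot,\{f\le c\})$. Suppose that $0<d=d_c(x)<r$. A nearest point $x'$ of $\{f\le c\}$ satisfies $f(x')=c$ and $(x-x')/d\in N(x')$. It is unique, by \eqref{eq:wc} and \eqref{eq:fed}. So $d_c$ is $C^1$ on $\{0<d_c<r\}$, with gradient $(x-x')/d$; see \cite[Theorem 4.8]{Federer}. Applying \eqref{eq:wc} at $x'$ gives $f(x)\ge c+\sigma d-\beta d^2$. Applying it at $x$ then gives
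$$
\ip{s}{x-x'}\ge f(x)-c-\beta d^2\ge\sigma d-2\beta d^2>0,\qquad s\in\partial f(x).
$$

Since $x_0$ is not a local minimizer, we can choose $c\in[c_1,c_0)$ with $0<d_c(x_0)<r/2$. Let $\chi$ be smooth and nondecreasing, zero near $0$ and constant on $[r/2,\infty)$, with $\chi'(d_c(x_0))>0$. The $C^1$ function $w=\chi\circ d_c$ vanishes on $\{f\le c_0-1\}$. The quantities $w(x)$ and $\ip{\nabla w(x)}{\nu}$, for $\nu\in N(x)$, are nonnegative everywhere and bounded away from zero near $x_0$.

Cover each compact set $\{k\le f-f^*-\epsilon\le k+1\}$, $k=0,1,\dots$, by finitely many such neighborhoods of its points. Add the corresponding functions $w$ with large coefficients. The sum is locally finite and has the required properties.
\end{proof}

For smooth functions, \eqref{eq:R} follows from a pointwise condition.

\begin{lemma}\label{lem:ball}
Let $f$ be $C^2$ and without critical points on $\M\setminus\Omega^*$. Assume that, for some $C>0$ and all $x\notin\Omega^*$ in a neighborhood of $\Omega^*$,
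\begin{equation}\label{eq:curv}
\ip{\nabla^2f(x)w}{w}\ge-C\,|\nabla f(x)|\,|w|^2\qquad\text{for all } w\perp\nabla f(x).
\end{equation}
Then \eqref{eq:R} holds, possibly with another constant.
\end{lemma}
\begin{proof}
Choose $r<1/C$ such that the closed $3r$-neighborhood of $\Omega^*$ lies in the given neighborhood. Let $0<\dist(x,\Omega^*)\le r$, let $\nu\in N(x)$, and put $Y_t=B[x+t\nu,t]$ for $0<t\le r$.

Suppose that $Y_t$ misses $\Omega^*$, as it does for small $t$. A point $y$ stationary on $Y_t$ lies on its boundary, with $\nabla f(y)$ pointing to the center. The Hessian of the Lagrangian at $y$ is $\nabla^2f(y)+t^{-1}|\nabla f(y)|I$, which is positive definite on $\nabla f(y)^\perp$ by \eqref{eq:curv}. So $y$ is a local minimizer on $Y_t$. Since $x$ is stationary on $Y_t$, Lemma~\ref{lem:mp} gives $f\ge f(x)>f^*$ on $Y_t$.

By continuity, the growing balls $Y_t$ never reach $\Omega^*$. Thus $f\ge f(x)$ on $Y_r$, and the inequality is strict in the interior, where $f$ has no critical point. Hence $f(y)\le f(x)$ implies $|y-x-r\nu|\ge r$, that is, $\ip{\nu}{y-x}\le|y-x|^2/(2r)$.
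\end{proof}

We can now prove the characterization.

\begin{theorem}\label{th:main}
The following statements are equivalent:
\begin{itemize}
\item[\rm(a)] $f$ is convexifiable;
\item[\rm(b)] some rescaling of $f$ has dominated non-convexity.
\end{itemize}
If $f$ is $C^2$ on $\M\setminus\Omega^*$, they are also equivalent to:
\begin{itemize}
\item[\rm(c)] $f$ has no critical point outside $\Omega^*$, and \eqref{eq:curv} holds near $\Omega^*$ for some $C$.
\end{itemize}
The metric in {\rm(a)} can be chosen conformal to the Euclidean one. In the $C^2$ case it can also be chosen $C^\infty$ outside $\Omega^*$.
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). Let $h$ be a rescaling that is convex for a complete metric, and let $E\subset\M$ be compact. By Lemma~\ref{lem:geo} there are $C,r>0$ with the following property. If $x$ is near $E$ and $|y-x|\le r$, then a minimizing geodesic $\gamma:[0,1]\to\M$ from $x$ to $y$ satisfies $|y-x-\gamma'(0)|\le C|y-x|^2$. Let $s$ be a Fr\'echet subgradient at $x$, which means that $h(z)\ge h(x)+\ip{s}{z-x}-o(|z-x|)$. Convexity along $\gamma$ gives
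$$
h(y)-h(x)\ge\ip{s}{\gamma'(0)}\ge\ip{s}{y-x}-C|s|\,|y-x|^2.
$$
This applies to gradients and passes to their limits, which are therefore Fr\'echet subgradients. Since the Fr\'echet subgradients at a point form a convex set, the inequality holds for all $s\in\partial h(x)$.

Next, (b) excludes spurious stationary points. Such a point is a local minimizer, by \eqref{eq:D} with $s=0$, and Lemma~\ref{lem:mp} would put it in $\Omega^*$.

(b)$\Rightarrow$(c). For the rescaling $h=\varphi\circ f$, \eqref{eq:D} gives $\nabla^2h\succeq-2C|\nabla h|I$. Restricting to $\nabla f^\perp$ and dividing by $\varphi'(f)$ gives \eqref{eq:curv}.

(b)$\Rightarrow$(a) and (c)$\Rightarrow$(a). We first check that, after a rescaling, there are $\delta_0>0$ and $C_0\ge1$ such that \eqref{eq:R} holds, and such that \eqref{eq:D} holds with constant $C_0$ in some neighborhood of each $x$ with $0<\dist(x,\Omega^*)\le\delta_0$. Under (b) this is immediate, since the inequality in \eqref{eq:R} is trivial when $|y-x|\ge1/C$. Under (c), Lemma~\ref{lem:ball} gives \eqref{eq:R}. Moreover, Finsler's lemma gives a smooth positive function $\Lambda$ on $(f^*,\infty)$ with
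$$
\nabla^2f+\Lambda(f)\,\nabla f\,\nabla f^T\succeq-(C+1)|\nabla f|\,I\qquad\text{where } 0<\dist(\cdot,\Omega^*)\le\delta_0.
$$
If $\varphi''=\Lambda\varphi'$, then $h=\varphi\circ f$ satisfies $\nabla^2h\succeq-(C+1)|\nabla h|I$ there. By Taylor's formula we may take $C_0=C+1$.

In both cases $f$ is weakly convex and has no stationary points on $\M\setminus\Omega^*$. So there is a continuous function $C(\cdot)\ge1$ on that set such that \eqref{eq:D} holds near each $x$ with constant $C(x)$. Take $u_0$, $\delta$ and $A$ from Lemma~\ref{lem:pot}, and choose $\epsilon>0$ such that $\dist(\cdot,\Omega^*)<\delta$ on $\{f\le f^*+\epsilon\}$. Take $v$ from Lemma~\ref{lem:v} with
$$
b(x)=13\,C(x)+13\,C_0A+\log\bigl(1+1/\dist(x,\partial\M)\bigr),
$$
where the last term is zero if $\M=\R^n$. Define
$$
u=13\,C_0\,u_0+v.
$$
Since $e^{u}\ge1+1/\dist(\cdot,\partial\M)$ outside a compact set, the metric $e^{2u}|dx|^2$ is complete.

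We claim that \eqref{eq:inc} holds near each $x_0\notin\Omega^*$, even with $12$ in place of $11$. Let $x$ be near $x_0$, let $\nu\in N(x)$, and let $t\geq 0$ be small. If $f(x_0)<f^*+\epsilon$, then from $x$ to $x+t\nu$ the function $u_0$ increases by at least $t$, while $v$ decreases by at most $t$. So $u$ increases by at least $12C_0t$. If $f(x_0)\ge f^*+\epsilon$, then $v$ increases by at least $(b(x_0)-1)t$, because $\partial f$ has closed graph, while $u_0$ decreases by at most $At$. So $u$ increases by at least $12C(x_0)t$. Lemma~\ref{lem:conf} now gives (a).

It remains to smooth $u$ in the $C^2$ case. Now $\nu=\nabla f/|\nabla f|$ is continuous. We have a locally finite cover of $\M\setminus\Omega^*$ by relatively compact open sets $V$, with constants $C_V$, such that \eqref{eq:D} holds with $C_V$ on $V$, and $\ip{\nabla u}{\nu}\ge12C_V$ almost everywhere near $\overline V$. Let $\tilde u=\sum_i\theta_i\,(u*k_i)$, where $\{\theta_i\}$ is a smooth, locally finite, compactly supported partition of unity on $\M\setminus\Omega^*$ and the $k_i$ are mollifiers. Then
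$$
\nabla\tilde u=\sum_i\theta_i\,(\nabla u*k_i)+\sum_i(u*k_i-u)\,\nabla\theta_i.
$$
If the supports of the $k_i$ are small enough, then $\ip{\nabla\tilde u}{\nu}>11C_V$ on each $V$, the gradient $\nabla\tilde u$ is bounded near $\Omega^*$, and $|\tilde u-u|\le\min\{1,\dist(\cdot,\Omega^*)\}$. Extended by $u$ on $\Omega^*$, the function $\tilde u$ is therefore locally Lipschitz on $\M$. It defines a complete metric, to which Lemma~\ref{lem:conf} applies.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} assumes nothing about the shape of $\Omega^*$ or the growth of $f$ near it. The sufficient condition of \cite{BCR} forces $\Omega^*$ to be a smooth submanifold with quadratic growth. On the other hand, that result allows unbounded solution sets and gives a smooth metric without rescaling, so it is not a special case of ours.
\end{remark}

\subsection{Convexification with Lower Bounded Curvature}
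In this section all metrics are $C^\infty$, as in \cite{FLP}. We control the curvature by letting the metric grow quickly, following Greene's construction of complete metrics of bounded curvature \cite{Greene}.

\begin{lemma}\label{lem:growth}
Let $B\ge1$ be continuous and nondecreasing on $[0,\infty)$. There is a smooth function $\rho$ with $\rho(0)=0$ and $\rho'\ge B$ such that $B\,(1+\rho'^2+|\rho''|)\,e^{-2\rho}$ is bounded.
\end{lemma}
\begin{proof}
Take a smooth $m$ with $0<m(t)\le e^{-t}/(2B(t))$, and define $\rho$ by $\rho(0)=0$ and $1/\rho'(t)=\int_t^\infty m$. Then $\rho'\ge B$ and $0<\rho''=m\rho'^2\le\rho'^2/2$. Hence $\rho'\le\rho'(0)e^{\rho/2}$, and $B(1+\rho'^2+\rho'')\le3\rho'^3\le3\rho'(0)^3e^{2\rho}$.
\end{proof}

Solving \eqref{eq:P} with tolerance $\epsilon>0$ is the same as minimizing $f_\epsilon:=\max\{f,f^*+\epsilon\}$.

\begin{theorem}\label{th:eps}
The following statements are equivalent:
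\begin{itemize}
\item[\rm(a)] $f_\epsilon$ is convexifiable for every $\epsilon>0$;
\item[\rm(b)] $f$ is weakly convex on $\M\setminus\Omega^*$ and has no spurious stationary points;
\item[\rm(c)] for every $\epsilon>0$, some complete $C^\infty$ conformal metric with sectional curvature in $[-1,1]$ convexifies $f_\epsilon$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (c) implies (a). By Theorem~\ref{th:main} and its proof, (a) implies that $f$ is weakly convex and has no stationary points on each set $\{f>f^*+\epsilon\}$. This is (b).

Assume (b), and let $C(\cdot)$ be as in the proof of Theorem~\ref{th:main}. Apply Lemma~\ref{lem:v} with $b=1+f-f^*$. Approximate $v+1$ and its gradient within $1/2$ by a $C^\infty$ function $F$ and its gradient. Then $F$ is positive and proper, and $\ip{\nabla F(x)}{\nu}\ge1/2$ whenever $f(x)\ge f^*+\epsilon$ and $\nu\in N(x)$. Choose $B$ as in Lemma~\ref{lem:growth} with $B(F)\ge|\nabla F|^2+\|\nabla^2F\|$ on $\M$ and $B(F)\ge24\,C(\cdot)$ on $\{f\ge f^*+\epsilon\}$. Put $u=\rho\circ F$.

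On the latter set $\ip{\nabla u(x)}{\nu}\ge12\,C(x)$, so $g=e^{2u}|dx|^2$ convexifies $f_\epsilon$ by Lemma~\ref{lem:conf}. The sectional curvatures of $g$ are bounded in absolute value by
$$
e^{-2u}\bigl(2\|\nabla^2u\|+|\nabla u|^2\bigr)\le\bigl[e^{-2\rho}B\,(2\rho'+2|\rho''|+\rho'^2)\bigr]\circ F,
$$
which is bounded. The function $e^{-u}|\nabla F|$ is bounded too. So the proper function $F$ is Lipschitz for $g$, and $g$ is complete. Multiplying $g$ by a large constant gives (c).
\end{proof}

If the problem is convex near an isolated solution, no tolerance is needed and the curvature can be taken constant. Let $\mathbb H^n$ be the hyperbolic space of curvature $-1$.

\begin{theorem}\label{th:hyp}
Assume that $\Omega^*=\{p_*\}$ and that some rescaling of $f$ is convex, in the Euclidean sense, in some smooth chart around $p_*$. The following statements are equivalent:
\begin{itemize}
\item[\rm(a)] $f$ is convexifiable;
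\item[\rm(b)] $f$ is weakly convex on $\M\setminus\{p_*\}$ and has no spurious stationary points;
\item[\rm(c)] $f$ is convexified by a $C^\infty$ metric for which $\M$ is isometric to $\mathbb H^n$.
\end{itemize}
\end{theorem}
\begin{proof}
As before, only (b)$\Rightarrow$(c) needs a proof. Replace $f$ by the given rescaling, and let $\psi$ be a local parametrization with $\psi(0)=p_*$ such that $f\circ\psi$ is convex.

We first make the sublevel sets star-shaped, by the flow argument used for the global Morse lemma. In the chart, convexity gives $\ip sx>0$ for all $x\ne0$ and all subgradients $s$ at $x$. A partition of unity therefore yields a smooth field $W$ on $\M$ that equals the radial field of the chart near $p_*$ and satisfies $\ip{s}{W(x)}>0$ for $x\ne p_*$ and $s\in\partial f(x)$. After multiplying $W$ by a positive function equal to $1$ near $p_*$, we may assume that its flow $\Phi_t$ is complete. A backward orbit stays in a compact sublevel set, and $f$ decreases along it at a definite rate outside any neighborhood of $p_*$. So it converges to $p_*$. The point $\Phi_t(\psi(e^{-t}x))$ does not depend on $t$ for large $t$, and this formula defines a diffeomorphism $\R^n\to\M$ carrying the radial field to $W$. After this change of variables and a dilation, we may assume that $\M=\R^n$, that $p_*=0$, that $f$ is convex on $B[0,2]$, and that $\ip sx>0$ for $x\ne0$ and $s\in\partial f(x)$.

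Write $x=r\omega$ with $|\omega|=1$. Choose a continuous nondecreasing $\beta(\cdot)\ge1$ such that, for $r\ge1$ and $s\in\partial f(x)$,
$$
|s|\le\beta(r),\qquad \ip s\omega\ge1/\beta(r),\qquad f(y)\ge f(x)+\ip{s}{y-x}-\beta(r)|y-x|^2\ \text{ for $y$ near $x$}.
$$
Take $\rho$ from Lemma~\ref{lem:growth} with $B(r)=(1+r)^2\beta(r)^6$. Modify it on $(0,2)$ so that $\rho'>0$ and $\rho(r)=\log r$ for $r\le3/2$. Then $z=e^{\rho(r)}\omega$ is a global coordinate system. For $\epsilon>0$ consider the metric
$$
g=|dz|^2-\frac{\ip{z}{dz}^2}{\epsilon^2+|z|^2}.
$$
This is the hyperboloid model of curvature $-\epsilon^{-2}$. Its geodesics satisfy $\ddot z=\epsilon^{-2}g(\dot z,\dot z)\,z$, and $g(\dot z,\dot z)\ge e^{2\rho}|\dot\omega|^2$. Separating the radial and spherical parts of this equation gives
$$
\rho'\,\ddot r=|\dot\omega|^2+\epsilon^{-2}g(\dot z,\dot z)-(\rho''+\rho'^2)\,\dot r^2,\qquad
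\ddot x=(\ddot r-r|\dot\omega|^2)\,\omega+2(1-r\rho')\,\dot r\,\dot\omega.
$$

Suppose that $r\ge1$, $s\in\partial f(x)$, $|\dot x|=1$ and $\ip{s}{\dot x}=0$. Then $\dot r^2+r^2|\dot\omega|^2=1$ and $r\ip{s}{\dot\omega}=-\dot r\ip s\omega$. Therefore
$$
\ip{s}{\ddot x}=\ip s\omega\Bigl(\ddot r-r|\dot\omega|^2-\frac{2\dot r^2}{r}+2\rho'\dot r^2\Bigr)
\ge\frac{\ip s\omega}{\rho'}\Bigl(\epsilon^{-2}e^{2\rho}|\dot\omega|^2-|\rho''|-2\rho'\Bigr).
$$
Moreover $\ip s\omega=\ip{s}{\omega-\dot r\dot x}\le|s|\,r|\dot\omega|$, so $|\dot\omega|\ge1/(r\beta^2)$. It follows that $\ip{s}{\ddot x}>2\beta$ as soon as
$$
\epsilon^{-2}>r^2\beta^4\bigl(|\rho''|+2\rho'+2\beta^2\rho'\bigr)e^{-2\rho}.
$$
By Lemma~\ref{lem:growth} the right-hand side is bounded on $[1,\infty)$, so one $\epsilon$ works for all $r\ge1$.

Regard $\ddot x$ as a quadratic function of $\dot x$. We have shown that, for $r\geq1$, the form $Q_{x,s}(\dot x)=\ip{s}{\ddot x}-2\beta(r)|\dot x|^2$ is positive definite on $s^\perp$. For $0<r\le1$ we use instead $Q_{x,s}(\dot x)=\ip{s}{\ddot x}=\epsilon^{-2}g(\dot x,\dot x)\ip sx$, which is positive definite. In both cases, wherever $f$ has a second-order expansion along the geodesic, its first derivative is $\ip{s}{\dot x}$ and its second derivative is at least $Q_{x,s}(\dot x)$. By Finsler's lemma, the hypothesis of Lemma~\ref{lem:resc} holds. Hence $g$ convexifies $f$, and so does the metric $\epsilon^{-2}g$, which has curvature $-1$.
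\end{proof}

The hypothesis at $p_*$ holds for minimax problems, such as those arising from systems of inequalities, under the usual nondegeneracy conditions.

\begin{corollary}\label{cor:minimax}
Let $f=\max\{f_1,\dots,f_m\}$ with $f_i\in C^2(\M)$, and let $p_*\in\Omega^*$. Assume that the gradients of the functions active at $p_*$ are affinely independent, and let $\lambda_i$ be their multipliers. Assume also that $\sum_i\lambda_i\nabla^2f_i(p_*)$ is positive definite on $\{w:\ip{\nabla f_i(p_*)}{w}=0\text{ if }\lambda_i>0\}$. Then $f$ is convexifiable if and only if $p_*$ is its only stationary point. In that case the metric can be taken isometric to that of $\mathbb H^n$.
\end{corollary}
\begin{proof}
Below, $i$ runs over the active indices and all derivatives are taken at $p_*$. Let $h_i=\Lambda^{-1}e^{\Lambda(f_i-f^*)}$. For large $\Lambda$, the matrix
$$
H=\sum_i\lambda_i\nabla^2h_i=\sum_i\lambda_i\bigl(\nabla^2f_i+\Lambda\nabla f_i\nabla f_i^T\bigr)
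$$
is positive definite. By affine independence, the map $w\mapsto(\ip{\nabla h_i}{w})_i$ has range $\lambda^\perp$. Since $\sum_i\lambda_i(H-\nabla^2h_i)=0$, there is a quadratic map $Q:\R^n\to\R^n$ with $\ip{\nabla h_i}{Q(y)}=\ip{(H-\nabla^2h_i)y}{y}$ for all $i$. In the chart $x=p_*+y+\frac12Q(y)$, every $h_i$ has Hessian $H$ at $y=0$. So $\Lambda^{-1}e^{\Lambda(f-f^*)}$ is strictly convex near $y=0$, and $p_*$ is isolated in $\Omega^*$.

The solution set of a convexifiable function is connected. Hence each of the two statements implies $\Omega^*=\{p_*\}$, and Theorem~\ref{th:hyp} applies.
\end{proof}

The subgradient method with exogenous step-size studied in \cite{FLP} is unaffected by rescaling. Its rate can be bounded in terms of $f$ itself, by a hyperbolic version of the argument in \cite[Section 3.2]{Nesterov}.

\begin{corollary}
Let $f$ be locally Lipschitz on $\M$, and endow $\M$ with a metric as in Theorem~{\rm\ref{th:hyp}(c)}, with distance $d$. Let $t_k>0$ satisfy $\sigma:=\sum_kt_k^2<\infty$, and let $p_{k+1}=\exp_{p_k}(-t_ks_k/\|s_k\|)$, where $s_k$ is a Riemannian subgradient of $f$ at $p_k\neq p_*$. Then the iterates lie in the ball $\mathcal B=\{p:\cosh d(p,p_*)\le e^{\sigma/2}\cosh d(p_0,p_*)\}$. If $\tau$ is the Lipschitz constant of $f$ on $\mathcal B$, then
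$$
\min\{f(p_k)-f^*~:~k=0,\dots,N\}\le\frac{\tau\,e^{\sigma/2}\cosh d(p_0,p_*)}{\sum_{k=0}^Nt_k}.
$$
\end{corollary}
\begin{proof}
Since a rescaling of $f$ is convex, the set $\{f\le f(p_k)\}$ lies in the closed half-space whose boundary passes through $p_k$ with inner normal $-s_k$. Let $\delta_k$ be the distance from $p_*$ to this boundary, and let $a_k=\cosh d(p_k,p_*)$. The hyperbolic law of cosines gives
$$
a_{k+1}=a_k\cosh t_k-\sinh t_k\sinh\delta_k\le e^{t_k^2/2}a_k-t_k\delta_k.
$$
By induction, $a_{N+1}+\sum_{k\le N}t_k\delta_k\le e^{\sigma/2}a_0$, so the iterates lie in $\mathcal B$. The ball of radius $(f(p_k)-f^*)/\tau$ about $p_*$ lies in $\mathcal B\cap\{f\le f(p_k)\}$. Hence $\delta_k\ge(f(p_k)-f^*)/\tau$, and the bound follows.
\end{proof}

\section{Examples}\label{sec:ex}
The first two examples apply Theorem~\ref{th:main}. The last two show that its conclusion cannot be strengthened in the two obvious ways.

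\begin{example}[Sharp problems and error bounds]
Let $f$ be weakly convex on $\M$, with $f-f^*\ge\mu\dist(\cdot,\Omega^*)$ near $\Omega^*$ for some $\mu>0$, as in \cite{DDMP}. Applying \eqref{eq:wc} with $y$ a nearest minimizer gives $|s|\ge\mu/2$ at the points outside $\Omega^*$ that are close to it. So \eqref{eq:D} holds there. Hence $f$ is convexifiable if and only if it has no spurious stationary points.

The same conclusion holds if $f$ has a locally Lipschitz Hessian and $|\nabla f|\ge\mu\dist(\cdot,\Omega^*)$ near $\Omega^*$. In this case \eqref{eq:curv} follows from the fact that $\nabla^2f\succeq0$ on $\Omega^*$.
\end{example}

\begin{example}[A polynomial that is not convexifiable]
The polynomial $f=x_1^4-x_1^2x_2^2+x_2^4$ is coercive on $\R^2$. By Euler's identity, the origin is its only critical point. At $(t,0)$ we have $\partial_2f=0$ and $\partial_2^2f/|\nabla f|=-1/(2|t|)$. So \eqref{eq:curv} fails, and $f$ is not convexifiable. By Theorem~\ref{th:eps}, every $f_\epsilon$ is.
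\end{example}

\begin{example}[The metric cannot be taken $C^1$]
On $\R^2$ let $f(x)=(x_1^4+x_2^4)^{1/4}(1+|x|)^{-1/2}$. This function is coercive, and it is smooth with positive radial derivative outside the origin. Near the origin it is a norm plus a function with bounded Hessian, and $|\nabla f|$ is bounded away from zero. So $f$ is convexifiable.

Suppose that a $C^1$ metric convexifies $f$. Its minimizing geodesics solve the geodesic equation, whose Christoffel symbols $\Gamma^k_{ij}$ are continuous. Letting $y\to x$ in the inequality $h(y)-h(x)\ge\ip{\nabla h(x)}{\gamma'(0)}$, for the convex rescaling $h$, we obtain $\nabla^2h\succeq\sum_k\Gamma^k\partial_kh$. At $(t,0)$, where $\partial_2f=0$, this gives $\partial_2^2f\ge\Gamma^1_{22}\,\partial_1f$. As $t\to0^\pm$, we have $\partial_2^2f\to-1/2$ and $\partial_1f\to\pm1$. Hence $\pm\Gamma^1_{22}(0)\le-1/2$, which is impossible. The rescaling $fe^{-1/f}$ is a $C^\infty$ function with the same properties.
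\end{example}

\begin{example}[The rescaling cannot be omitted]
Let $f:\R\to\R$ be even and equal to $x^2$ near $0$. On $(0,\infty)$ let it be piecewise smooth with positive one-sided derivatives and kinks only at the integers, where $f(k)=k$ and $f'(k^+)=2f'(k^-)$. Then $f$ has dominated non-convexity. If $f$ itself is convex for some metric, then its slope with respect to arc length is nondecreasing and doubles at each $k$. So $[k,k+1]$ has length $O(2^{-k})$, and the metric is not complete.
\end{example}

\section{Conclusion}\label{sec:conc}
For problems with compact sublevel sets, we have shown that the existence of a complete convexifying metric is decided by a local inequality. We have also determined how far the hypothesis of lower bounded curvature reaches. Up to any positive tolerance it covers every weakly convex problem without spurious stationary points, and for nondegenerate minimax problems hyperbolic space is enough.

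These are existence results. The metrics depend on $f$, and we do not claim that they can be computed more cheaply than a solution of \eqref{eq:P}. We have not treated functions with unbounded sublevel sets. Nor have we determined exactly when the metric can be taken smooth at a degenerate solution set; the third example shows that this requires a condition stronger than \eqref{eq:D}.

\end{document}
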